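# Testing Differential Ising Networks with Unknown Prevalences: A Sharp Threshold at One Sample per Node

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for differential microbial networks based on the Ising model usually assume sparsity. We ask what it costs to drop this assumption when the external fields, which govern the prevalences of the $p$ taxa, may differ between the two populations. Tests are required to hold their level for every common network. Power is assessed at regular alternatives, which include all models with bounded fields under Dobrushin's condition. The critical total sample size is $N=p$. If $N\le(1-\epsilon)p$, no valid test is consistent against any regular alternative with a bounded number of changed edges, and if $N=o(p)$ its power there is asymptotically at most its level. If $N\ge(1+\epsilon)p$ and the two samples have comparable sizes, a valid test detects all regular alternatives at the optimal entry-wise rate $(\log p/N)^{1/2}$. The lower bound extends to false discovery rate control in the model without fields.

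## 1 Introduction

The presence or absence of $p$ microbial taxa can be described by the Ising model
$$P_{\Theta,h}(x)\propto\exp\Big\{\sum_{r<t}\theta_{rt}x_rx_t+\sum_r h_rx_r\Big\},\qquad x\in\{-1,1\}^p,$$
where $\Theta$ is symmetric with zero diagonal. We observe $n_k$ independent draws from $P_k=P_{\Theta_k,h_k}$ for $k=1,2$, write $N=n_1+n_2$, and test
$$H_0:\ \Theta_1=\Theta_2\qquad(h_1,h_2\text{ unrestricted}).\tag{1}$$

The manuscript *Testing Differential Microbial Networks based on the Ising Graphical Models* (2017), cited below as TDMN, treats the case $h_1=h_2=0$; see also Cai et al. (2019). Its global test detects entry-wise changes of order $(\log p/N)^{1/2}$, and a companion procedure controls the false discovery rate. Both use initial estimators that are available when the networks have effective degree $o\{N^{1/2}/(\log p)^{3/2}\}$.

Two improvements suggest themselves. One is to allow fields, because $h=0$ forces every prevalence to equal one half. The other is to drop sparsity. With equal fields, validity without sparsity is easy to obtain, since $H_0$ then says that the two distributions coincide. A single changed edge of fixed size is detected from $O(\log p)$ samples (Remark 2).

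We show that the two improvements together raise this sample size to $(1+o(1))p$. For example, suppose that the second population consists of independent fair coins, and that the first differs from it by one edge of any fixed strength. With $o(p)$ samples, a test that is valid for (1) does asymptotically no better than one that ignores the data. The reason is that a fully observed Ising model can conceal an integer-valued latent variable in a random subset sum of its spins. A change of field shifts this variable, and the shift switches an effective edge on or off. We prove that the concealment works up to $(1-\epsilon)p$ samples, and we construct a test that succeeds with $(1+\epsilon)p$.

The closest lower bounds for Ising networks are those of Gangrade et al. (2020). They concern zero-field models, are worst-case over the alternative, and become large through high degree or low temperature. Our bound holds at each regular alternative with boundedly many changes and has a sharp constant. Kim et al. (2021) allow dense networks, but assume that the whole parameter difference, fields included, is sparse. Simon and Tibshirani (2012) discuss the failure of permutation tests for interactions in the presence of main effects.

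Our formulation follows the hardness theorem of Shah and Peters (2020) for conditional independence. Related results are those of Bradic et al. (2022) for dense linear models and Müller et al. (2025) for model falsification. The latter paper obtains impossibility when a model class can interpolate far more than $N^2$ points. Here the two populations differ under $H_0$ by only $p$ parameters, and impossibility extends to $N$ close to $p$. Sources of individual techniques are credited where they are used.

### 1.1 Organization of the paper

Section 2 presents the global test and the lower bounds. Section 3 treats multiple testing in the zero-field model. All proofs are in the Appendix.

## 2 Global Testing with Unknown Fields

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Delta=\Theta_1-\Theta_2$, and $|\Delta|_\infty=\max_{r<t}|\Delta_{rt}|$. The law of the data is $\mathbb P=P_1^{\otimes n_1}\otimes P_2^{\otimes n_2}$, with expectation $\mathbb E$, and $E_k$ is expectation under $P_k$. Let $\mathcal T_\alpha$ be the set of possibly randomized tests whose rejection probability is at most $\alpha$ for **every** $(\Theta,h_1,h_2)$ in (1).

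For $L\ge1$, the class $\mathcal R(L)$ of *regular* models is defined by two conditions.

**(C1)** For every $r$, $|h_r|+\sum_t|\theta_{rt}|\le L$.

**(C2)** For every convex 1-Lipschitz $f:\mathbb R^p\to\mathbb R$ and every $y>0$, $\mathrm{pr}\{|f(X)-Ef(X)|\ge y\}\le2e^{-y^2/L^2}$.

Suppose that the fields are bounded and that Dobrushin's condition $\max_r\sum_t|\theta_{rt}|\le w<1$ holds. Then (C2) holds with a constant depending only on these two bounds (Adamczak et al., 2019, Corollary 3.3 and Proposition 5.4). Changing boundedly many entries by bounded amounts changes the density by a bounded factor, and so preserves regularity with a larger $L$. Regular networks may be complete graphs. Regularity is never assumed under the null.

### 2.1 The testing procedure

Put $\tau=(\log p/N)^{1/4}$. The procedure compares bias-corrected estimates of $\tanh\theta_{rt,k}$. It rejects only after fresh data confirm that the initial estimators at the selected pair are accurate. It uses two constants $A$ and $A'$.

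**Algorithm 1** Global testing

1. Split sample $k$ into Parts I and II, each of size $\lfloor\epsilon n_k/10\rfloor$, and Part III, of the remaining size $m_k$.

2. On Part I of sample $k$, compute the sample mean $\hat\mu_k$. For each $r$, let $\hat\eta_{r,k}(x)=\hat h_{r,k}+\sum_{t\ne r}\hat\theta_{rt,k}x_t$ minimize the average of $\log\{1+e^{-2X_r\eta(X)}\}$ over affine functions $\eta$ of $x_{-r}$ whose coefficients have $\ell_1$ norm at most $L$. Put
$$\xi_{r,k}=(1,\ X_{-r}-\hat\mu_{k,-r})\in\mathbb R^p.$$
Call the last $p-1$ coordinates of a vector in $\mathbb R^p$ its *slope*. Let $V_r$ be the space of pairs $v=(v_1,v_2)\in\mathbb R^p\times\mathbb R^p$ such that the slope of $v_1-v_2$ is a multiple of $(\hat\theta_{rt,1}-\hat\theta_{rt,2})_{t\neq r}$.

3. For $r<t$, let $\hat a_r$ be $\hat\eta_{r,k}$ without its $x_t$ term, and let $\hat a_t$ be $\hat\eta_{t,k}$ without its $x_r$ term. With $\omega=\exp(-X_r\hat a_r-X_t\hat a_t)$, compute on Part II of sample $k$
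$$\hat c_{rt,k}=\frac{\sum_i\omega^{(i)}X^{(i)}_rX^{(i)}_t}{\sum_i\omega^{(i)}}.$$
Let $M_{n,p}=\max_{r<t}|\hat c_{rt,1}-\hat c_{rt,2}|$, attained at $(\hat r,\hat t)$.

4. Say that node $j$ *passes* if the following hold on Part III, where $W_k=(X_j-\tanh\hat\eta_{j,k})\,\xi_{j,k}$:

   (a) $\|m_k^{-1}\sum_i\xi^{(i)}_{j,k}\xi^{(i)T}_{j,k}\|\le A$ for $k=1,2$;

   (b) $S_j(v):=\sum_km_k^{-1}\sum_i|v_k\cdot\xi_{j,k}^{(i)}|\ge\|v\|/A$ for all $v\in V_j$;

   (c) $U_k:=\{m_k(m_k-1)\}^{-1}\sum_{i\ne i'}W_k^{(i)}\cdot W_k^{(i')}\le A\tau^2$ for $k=1,2$.

5. Reject $H_0$ if $M_{n,p}>A'\tau^2$ and both $\hat r$ and $\hat t$ pass.

### 2.2 Level and asymptotic power

**Theorem 2.1.** *Fix $L\ge1$, $\epsilon\in(0,1/2)$ and $\alpha\in(0,1)$. Suppose that $N\ge(1+\epsilon)p$ and $\min(n_1,n_2)\ge\epsilon N$. There are constants $A,A',C_0,p_0$, depending only on $L,\epsilon,\alpha$, such that Algorithm 1 belongs to $\mathcal T_\alpha$ for $p\ge p_0$. Its power tends to one as $p\to\infty$, uniformly over $P_1,P_2\in\mathcal R(L)$ with*
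$$|\Delta|_\infty\ge C_0(\log p/N)^{1/2}.$$

**Remark 1.** This is the rate of TDMN, and it is optimal. Indeed, adding one uniformly placed edge of strength $\rho$ to fair coins gives $\chi^2$ divergence $\{(1+\tanh^2\rho)^{n_1}-1\}/\binom p2$. The theorem is information-theoretic: we do not claim that check (b) can be carried out in polynomial time.

### 2.3 Lower bounds

Our main result shows that the sample size in Theorem 2.1 is sharp, including its constant.

**Theorem 2.2.** *Fix $L\ge1$, $\epsilon\in(0,1)$ and an integer $s\ge1$. There are a constant $C$ and a sequence $\delta_p\to0$, depending only on $L,\epsilon,s$, with the following property. Suppose that $N\le(1-\epsilon)p$, that $P_1,P_2\in\mathcal R(L)$, and that $\Delta_{rt}\ne0$ for at most $s$ pairs $r<t$. Then for every $\alpha\in(0,1)$ and every $\Psi\in\mathcal T_\alpha$,*
$$\mathbb E\Psi\le\min\Big\{\alpha+(e^{CN/p}-1)^{1/2},\ \ 1-(1-\alpha)^2e^{-CN/p}\Big\}+\delta_p.\tag{2}$$
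*In particular, the power is bounded away from one for large $p$, and it is at most $\alpha+o(1)$ if $N=o(p)$.*

**Remark 2.** The test in (2) may be designed with full knowledge of $P_1$ and $P_2$, and these may have equal fields. The loss comes entirely from guarding against unequal fields under the null.

To see this, suppose it is known that $h_1=h_2$, and put $f=\sum_{r<t}\Delta_{rt}X_rX_t$. Under (C1),
$$E_1f-E_2f=\int_0^1\mathrm{Var}_{\Theta_2+y\Delta,\,h_1}(f)\,dy\ge c|\Delta|_\infty^2,$$
as one sees by conditioning on all spins except the endpoints of the largest change. Hence some $EX_rX_t$ changes by at least $c|\Delta|_\infty/s$. By Hoeffding's inequality, comparing empirical second moments is valid for all networks, and it detects this change from $O(s^2|\Delta|_\infty^{-2}\log p)$ observations per sample.

The null models behind Theorem 2.2 have very large couplings. The next result shows that, in high dimensions, a degree restriction is still needed if only weakly coupled nulls are allowed. Its proof adapts the two-hub construction of Ren et al. (2015).

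**Theorem 2.3.** *Fix $\gamma\in(0,1/2)$. There is $c>0$ such that the following holds for every even $d$ with $2\le d\le\min(p^\gamma,N/\log p)$. There are $P_1,P_2$ with fields in $[0,1]$ such that $\Theta_2=0$ and $\Theta_1$ is a single edge of strength $\rho\in[cd\log p/N,\,1]$. Against this pair, the power is at most $\alpha+o(1)$ as $p\to\infty$ for every test that has level $\alpha$ on the null models with maximum degree at most $d+1$, $\|\Theta\|\le1/4$ and fields in $[0,1]$.*

**Remark 3.** In this range, the rate $(\log p/N)^{1/2}$ is lost once $d\gg(N/\log p)^{1/2}$, even for a single changed edge. This is within a factor $\log p$ of the degree condition in TDMN. We do not determine the sample size needed against alternatives whose number of changed edges grows with $p$.

## 3 Multiple Testing without Sparsity

We now return to the exact setting of TDMN. The fields are zero, and the hypotheses $H_{0,rt}:\Delta_{rt}=0$ are tested simultaneously. For convenience there are $p+1$ nodes.

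**Theorem 3.1.** *Fix $w<1$, $\alpha,\epsilon\in(0,1)$ and $s\ge1$. Let $\mathcal D$ be the rejection set of a procedure whose false discovery rate is at most $\alpha$ for every pair of zero-field Ising models. Consider any zero-field pair that satisfies Dobrushin's condition with constant $w$ and differs in at least one and at most $s$ edges.*

*(i) If $N\le(1-\epsilon)p$ and $p$ is large, then $\mathcal D$ equals the set of changed edges with probability at most $1-c$, where $c=c(w,\alpha,\epsilon,s)>0$.*

*(ii) If $N=o(p)$, then $\mathrm{pr}(\mathcal D\ne\emptyset)\le2\alpha+o(1)$.*

## A Technical Details and Proofs

Positive constants $c,C$ depend only on $L,\epsilon,s$ unless stated otherwise. All $o(1)$ terms refer to $p\to\infty$ and are uniform in the models and sample sizes.

### A.1 Auxiliary Lemmas

Under (C1), the conditional law of any set of spins given all the others again satisfies (C1). Also, given any set of other spins, each spin takes each value with probability at least $b=(1+e^{2L})^{-1}$. The first lemma is a form of the Hubbard–Stratonovich transformation.

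**Lemma A.1.** *Under (C1), there is a random vector $Y$ given which the spins are independent, with the following property. Call $j$ free if both values of $X_j$ have conditional probability at least $c$. For each set $J$, at least half of $J$ is free with probability at least $1-e^{-|J|}$. Consequently $\mathrm{Cov}(X)\succeq cI$.*

*Proof.* Put $\Lambda=\Theta+2LI$, so that $LI\preceq\Lambda\preceq3LI$. Let $Y=\Lambda X+Z$, with $Z\sim N(0,\Lambda)$ independent of $X$. Given $Y$, the law of $X$ is proportional to $\exp\{(h+Y)\cdot x\}$, and $|h_j+Y_j|\le3L+|Z_j|$. So $j$ is free when $Z_j^2\le48L$.

Since $E\exp\{\|Z_J\|^2/(12L)\}\le2^{|J|/2}$, we have $\mathrm{pr}(\|Z_J\|^2>24L|J|)\le e^{-|J|}$, which proves the claim about $J$. The last claim follows from $\mathrm{Var}(v\cdot X)\ge\sum_jv_j^2E\,\mathrm{Var}(X_j\mid Y)$. □

The next two lemmas concern Algorithm 1 and are conditional on Part I. The weight $\omega$ comes from doubly robust odds ratio estimation (Tchetgen Tchetgen et al., 2010) and interaction screening (Vuffray et al., 2016).

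**Lemma A.2.** *For an arbitrary Ising law, put $a_r=h_r+\sum_{j\ne r,t}\theta_{rj}X_j$ and $\delta_r=a_r-\hat a_r$, and define $a_t,\delta_t$ likewise. Then $c_{rt}=E(\omega X_rX_t)/E\omega$ satisfies*
$$|c_{rt}-\tanh\theta_{rt}|\le CE|\delta_r\delta_t|.$$

*Proof.* Write $\theta=\theta_{rt}$. Given the other spins, $(X_r,X_t)$ has probabilities $\exp(x_ra_r+x_ta_t+\theta x_rx_t)/Z$. Summing over the four values gives
$$E\{\omega(X_rX_t-\tanh\theta)\mid X_{-\{r,t\}}\}=\frac{4\sinh\delta_r\sinh\delta_t}{Z\cosh\theta}.$$
Now use $Z\cosh\theta\ge e^{|a_r|+|a_t|}/2$, the bound $|\sinh\delta_r|\le|\delta_r|e^{|a_r|+L}$ and its analogue for $t$, and $\omega\ge e^{-2L}$. □

Write $\Gamma_{j,k}=E_k\xi_{j,k}\xi_{j,k}^T$.

**Lemma A.3.** *Assume the sample size conditions of Theorem 2.1. Let $P_1,P_2\in\mathcal R(L)$, and suppose that $\|\hat\mu_k-E_kX\|\le C$ for $k=1,2$. Then $cI\preceq\Gamma_{j,k}\preceq CI$. If $A$ is a sufficiently large constant, a given node $j$ satisfies (a) and (b) with probability $1-o(1)$.*

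*Proof.* By (C2), $y\cdot\xi_{j,k}$ has sub-Gaussian norm at most $C\|y\|$. For $y=(y_0,y')$, Lemma A.1 gives
$$E_k(y\cdot\xi_{j,k})^2\ge c\|y'\|^2+\{y_0+y'\cdot(E_kX-\hat\mu_k)_{-j}\}^2\ge c\|y\|^2.$$
Since $m_k\ge cp$, Bernstein's inequality on a $1/4$-net shows that the norms in (a) are at most $C$ with probability $1-o(1)$. On that event $S_j$ is $C$-Lipschitz.

For (b) we split the unit sphere of $V_j$ as in Rudelson and Vershynin (2008). Call a unit vector $v$ *compressible* if the slope of $v_1$ or of $v_2$ is within distance $\delta$ of a vector with at most $\delta p$ nonzero entries.

*Compressible vectors.* Every unit $v$ has $\|v_k\|\ge2^{-1/2}$ for some $k$. The Paley–Zygmund and Hoeffding inequalities therefore give $\mathrm{pr}\{S_j(v)\le c_1\}\le e^{-c_1N}$, with $c_1$ independent of $\delta$.

If $v$ is compressible, subtract the approximation error from both slopes. This moves $v$ by at most $\sqrt2\delta$ into one of at most $2\binom p{\lfloor\delta p\rfloor}$ subspaces, each of dimension at most $\delta p+3$. Hence the compressible vectors have a $5\delta$-net of size $\exp\{Cp\delta\log(1/\delta)\}$ for large $p$. Fix $\delta$ small. By a union bound and the Lipschitz property, $S_j\ge c_1/2$ on all compressible vectors with probability $1-o(1)$.

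*The remaining vectors.* Delete the $\lfloor\delta p\rfloor$ largest entries of either slope. What remains has norm greater than $\delta$ and entries at most $(\delta p)^{-1/2}$ in absolute value. So each slope has at least $\delta^3p/2$ entries exceeding $\lambda=\delta/(2p)^{1/2}$ in absolute value.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): if $l$ terms of an independent sum each put mass at most $1-c$ on every interval of length $\lambda$, then the sum puts mass at most $C(cl)^{-1/2}$ on every such interval. Applying it conditionally on $Y$ in Lemma A.1 gives
$$\mathrm{pr}(|v_k\cdot\xi_{j,k}|\le y)\le C(y+p^{-1/2}),\qquad k=1,2.$$

Put $m=m_1+m_2\ge(1+3\epsilon/5)p$ and $m'=(1-\epsilon/10)m$. Then $m'\ge(1+\epsilon/4)(p+2)$ for large $p$. If $S_j(v)\le y$, at least $m'$ of the $m$ values $|v_k\cdot\xi_{j,k}^{(i)}|$ are at most $10y/\epsilon$. For fixed small $y$ and large $p$, this has probability at most $2^m(Cy)^{m'}$.

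Since $\dim V_j\le p+2$, these vectors have a $cy$-net of size $(C/y)^{p+2}$. The union bound is at most $(Cy^{\epsilon/5})^{m'}$, which is $o(1)$ for a small constant $y$. The Lipschitz property then gives $S_j\ge y/2$ on all of them. □

The remaining lemmas concern Theorem 2.2 and assume its hypotheses. Write $\bar x=(x+\mathbf 1)/2$ for the vector of presence indicators, and let $X^{(1)},\dots,X^{(N)}$ be the pooled sample. Fix a set $T$ of $q\ge N+\epsilon p/2$ nodes. Let $B$ be the $N\times q$ matrix with rows $\bar X^{(i)}_T$.

The use of a short integer right inverse to smooth a discrete Gaussian is due to Aggarwal and Regev (2013), building on Agrawal et al. (2013). Their pigeonhole argument uses order $N\log N$ independent columns. We need to work with only slightly more than $N$ columns, which are dependent.

**Lemma A.4.** *With probability $1-o(1)$, there is an integer matrix $U$ with $BU=I_N$ and all entries at most $\exp(C\log^4p)$ in absolute value.*

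*Proof.* Put $H=\lceil\exp(\log^2p)\rceil$ and $q_0=N+\lfloor\epsilon p/4\rfloor$.

*Step 1: rank modulo primes.* Over any field, the vectors in a given subspace of dimension less than $N$ are determined by a fixed set of fewer than $N$ coordinates. So a row of length $q_0$ lies in the span of the earlier rows with probability at most $(1-b)^{q_0-N}$. Let $\mathcal E_0$ be the event that the first $q_0$ columns have rank $N$ modulo every prime up to $H$. Then $\mathrm{pr}(\mathcal E_0^c)\le HN(1-b)^{q_0-N}=o(1)$.

*Step 2: short relations.* For $j>q_0$, let $\mathcal X_j$ be the set of $x\in\{0,1\}^N$ such that, for some integer $1\le k(x)\le H$, the vector $k(x)x$ is a combination of columns $1,\dots,j-1$ with integer coefficients in $[-H,H]$. Call column $j$ *exceptional* if it is not in $\mathcal X_j$, and let $d$ be the number of exceptional columns.

On $\mathcal E_0$, take $N$ linearly independent columns among the first $q_0$, together with all exceptional columns. Their combinations with coefficients in $\{0,\dots,H\}$ are distinct. Indeed, if two coincided, the last index at which their coefficients differ would contradict either exceptionality or linear independence. Hence
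$$(H+1)^{N+d}\le(pH+1)^N,\qquad\text{so}\qquad d\le N/\log p.$$

Averaging over $j$ yields a nonrandom index $j$ that is exceptional with probability $o(1)$. Given the earlier columns, the law $\mu$ of column $j$ is a product measure with marginals in $[b,1-b]$, because the rows are independent. By Markov's inequality, with probability $1-o(1)$ both $\mathcal E_0$ and $\mu(\mathcal X_j)>1-b$ hold. We work on this event.

*Step 3: a common multiplier.* Define the subadditive length $|z|_B=\inf\{\|y\|_\infty:y\in\mathbb Z^q,\ By=z\}$. Call $J\subset\{1,\dots,N\}$ *rigid* for a set $\mathcal Y$ if no two distinct points of $\mathcal Y$ agree outside $J$. In that case $\mu(\mathcal Y)\le(1-b)^{|J|}$.

No singleton is rigid for $\mathcal X_j$. So for each $i$ there are $x,x'\in\mathcal X_j$ whose difference is the unit vector $e_i$. The integer $k_i=k(x)k(x')$ then satisfies $|k_ie_i|_B\le2H^2$.

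Choose $k_0\le H$ such that $\mathcal Y=\{x\in\mathcal X_j:k(x)=k_0\}$ has $\mu(\mathcal Y)\ge1/(2H)$. Let $J$ be a maximal rigid set for $\mathcal Y$, so that $|J|\le C\log H$. For $i\notin J$, maximality gives distinct points $x,x'\in\mathcal Y$ that agree outside $J\cup\{i\}$. They must differ at $i$. After ordering them,
$$e_i=x-x'+\sum_{l\in J}\varepsilon_le_l,\qquad\varepsilon_l\in\{0,\pm1\}.$$
Put $k_*=k_0\prod_{l\in J}k_l\le\exp(C\log^4p)$. For every $i$,
$$|k_*e_i|_B\le2k_*H^2(|J|+1)\le\exp(C\log^4p).$$

*Step 4: removing the multiplier.* All prime factors of $k_*$ are at most $H$. By $\mathcal E_0$, the matrix $B$ is onto modulo each of them, and hence onto modulo $k_*$. Thus $By=e_i+k_*z$ for some $y\in\{0,\dots,k_*-1\}^q$ and some integer vector $z$, which must satisfy $\|z\|_\infty\le p$. Therefore $|e_i|_B\le k_*+p^2\max_l|k_*e_l|_B$. □

From now on put
$$\sigma=p^2,\qquad K=e^{\sqrt p},\qquad\lambda=\sigma^2/K^2,\qquad D=\det(\lambda I+BB^T)^{-1/2}.$$

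**Lemma A.5.** *For large $p$, $\mathbb ED^{2s}\le e^{CN/p}(\mathbb ED^s)^2$.*

*Proof.* Fix arbitrary values of all rows but one, and let $B_-$ be the matrix they form. By the Schur complement formula, as a function of the remaining row $y$, the quantity $D$ is proportional to $1/R$, where
$$R=(\lambda+y^T\Pi y)^{1/2},\qquad\Pi=I-B_-^T(\lambda I+B_-B_-^T)^{-1}B_-.$$
Here $0\preceq\Pi\preceq I$ and $\mathrm{tr}\,\Pi\ge q-N$. So $R$ is convex and 1-Lipschitz, and $ER^2\ge cp$ by Lemma A.1. By (C2), $\mathrm{Var}\,R\le C$. Thus $\bar R=ER$ is of order $p^{1/2}$, and $\mathrm{pr}(R<\bar R/2)\le2e^{-cp}$. Splitting according to this event,
$$\mathrm{Var}(R^{-s})\le E(R^{-s}-\bar R^{-s})^2\le C\bar R^{-2s-2}+2\lambda^{-s}e^{-cp}\le\frac Cp(ER^{-s})^2.$$
The last step uses $ER^{-s}\ge\bar R^{-s}$ and $\lambda^{-1}\le e^{2\sqrt p}$.

So in each row, for every value of the other rows, the $L^2$ norm of $D^s$ is at most $(1+C/p)^{1/2}$ times its $L^1$ norm. By Minkowski's inequality, this property is inherited by the function obtained by integrating out one row. Induction on the number of rows gives $\mathbb ED^{2s}\le(1+C/p)^N(\mathbb ED^s)^2$. □

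Let $u\in\mathbb Z^q$ have probabilities proportional to $\exp(-\pi\|u\|^2/K^2)$. Let $\varphi$ be the probability mass function on $\mathbb Z$ proportional to $\exp(-\pi z^2/\sigma^2)$. For fixed $B$, put $D_0=E_u\prod_i\varphi\{(Bu)_i\}$.

**Lemma A.6.** *(i) $D_0=\{1+o(1)\}K^{-N}D$, uniformly in $B$.*

*(ii) $E_u\prod_i\varphi\{(Bu)_i+y_i\}\le D_0$ for all $y\in\mathbb Z^N$.*

*(iii) If $U$ is an integer matrix with $BU=I$, then $\mathrm{pr}_u(Bu=z)\ge\exp(-\pi\|Uz\|^2/K^2)D_0$ for all $z\in\mathbb Z^N$.*

*Proof.* For positive definite $\Omega$, Poisson summation gives
$$\sum_{u\in\mathbb Z^q}e^{-\pi u^T\Omega u}=(\det\Omega)^{-1/2}\sum_{v\in\mathbb Z^q}e^{-\pi v^T\Omega^{-1}v}.$$
The last sum is $1+o(1)$ if $\|\Omega\|\le2/p^2$. Apply this to $\Omega=K^{-2}I+\sigma^{-2}B^TB$ and to $\Omega=K^{-2}I$. The normalizing constant of $\varphi$ is $\sigma\{1+O(e^{-\sigma^2})\}$. Hence
$$D_0=\{1+o(1)\}\,\sigma^{-N}\det(I+K^2\sigma^{-2}B^TB)^{-1/2},$$
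which is (i).

Poisson summation also shows that $u$ and $\varphi$ have nonnegative characteristic functions. By Fourier inversion, the mass function of $Bu$ and its convolution with $\varphi^{\otimes N}$ are therefore largest at zero. This gives (ii), and also $D_0\le\mathrm{pr}_u(Bu=0)$.

Finally, the solutions of $Bu=z$ are $Uz+v$, with $v$ in the integer kernel of $B$. Pairing $v$ with $-v$ and using $\cosh\ge1$ gives $\mathrm{pr}_u(Bu=z)\ge\exp(-\pi\|Uz\|^2/K^2)\,\mathrm{pr}_u(Bu=0)$. □

Rare matrices $B$ could still dominate the normalizing constant of our mixture. We prevent this by reserving a few nodes to supply smoothing. Put $\ell=\lceil\log^2p\rceil$ and $m=\lceil\log^3p\rceil$. Let $S_1,\dots,S_s$ be disjoint sets of nodes, each made of $\ell$ blocks of size $m$, numbered $0,\dots,\ell-1$. Let $T$ be the complement of their union. Let $a_e\in\mathbb Z^p$ equal $2^j$ on block $j$ of $S_e$ and zero outside $S_e$.

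**Lemma A.7.** *Under (C1), let $\nu$ be the conditional mass function of $(a_e\cdot\bar X)_{e\le s}$ given $X_T$. For large $p$, there is a nonnegative measure $\nu'$ on $\mathbb Z^s$, of mass at most $1+p^{-2}$, such that $\nu\le\nu'*\varphi^{\otimes s}$ pointwise.*

*Proof.* Consider Fourier transforms on $[-1/2,1/2]^s$. If $|\zeta_e|\ge2^{-\ell-1}$ for some $e$, then $2^j|\zeta_e|\in[1/4,1/2]$ for some $0\le j<\ell$. Apply Lemma A.1 to the conditional law given $X_T$. Each free node in block $j$ of $S_e$ contributes a factor of modulus at most $1-c$, so $|\hat\nu(\zeta)|\le2e^{-cm}$.

The remaining cube has volume $2^{-\ell s}$. On it, the transform of $\varphi^{\otimes s}$ is within $C\sigma^24^{-\ell}$ of one. By inversion,
$$\delta:=\|\nu-\nu*\varphi^{\otimes s}\|_\infty\le C\sigma^24^{-\ell}2^{-\ell s}+2e^{-cm}.$$
Obtain $\nu'$ by adding mass $\delta\varphi(0)^{-s}$ to $\nu$ at each point of its support. There are at most $(m2^\ell)^s$ such points, so the added mass is at most $\delta(2\sigma m2^\ell)^s\le p^{-2}$. □

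### A.2 Global Testing

*Proof of Theorem 2.1.* Condition on Part I. Let $\eta_{j,k}=h_{j,k}+\sum_t\theta_{jt,k}X_t$, and define $v_{j,k}$ by $\eta_{j,k}-\hat\eta_{j,k}=v_{j,k}\cdot\xi_{j,k}$. The slope of $v_{j,k}$ is the error in row $j$ of $\Theta_k$. Put
$$g_{j,k}=E_kW_k=E_k\{(\tanh\eta_{j,k}-\tanh\hat\eta_{j,k})\,\xi_{j,k}\}.$$

Three bounds hold for arbitrary Ising laws. First, since $e^{-2L}\le\omega\le e^{2L}$, Hoeffding's inequality gives
$$\max_{r,t,k}|\hat c_{rt,k}-c_{rt,k}|\le C\tau^2\quad\text{with probability }1-o(1).\tag{3}$$
Second, $\delta_r=v_{r,k}\cdot\xi_{r,k}-(\theta_{rt,k}-\hat\theta_{rt,k})X_t$ in Lemma A.2, so
$$|c_{rt,k}-\tanh\theta_{rt,k}|\le C\sum_{j\in\{r,t\}}(1+\|\Gamma_{j,k}\|)\|v_{j,k}\|^2.\tag{4}$$
Third, $E_kW_kW_k^T\preceq4\Gamma_{j,k}$ and $p\le N$. The variance formula for U-statistics therefore gives
$$EU_k=\|g_{j,k}\|^2,\qquad\mathrm{Var}\,U_k\le\frac CN\big(\|\Gamma_{j,k}\|\,\|g_{j,k}\|^2+\|\Gamma_{j,k}\|^2\big).\tag{5}$$

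*Choice of $A$.* Let $P_1,P_2\in\mathcal R(L)$. We first analyse Part I, following Wu et al. (2019). On the feasible set the logistic loss is bounded and 2-Lipschitz. Symmetrization, contraction and the bounded differences inequality show that its empirical mean is uniformly within $C\tau^2$ of its expectation, for all $j,k$, with probability $1-o(1)$.

The true $\eta_{j,k}$ is feasible, and the loss is strongly convex on $[-L,L]$. Hence $E_k(\eta_{j,k}-\hat\eta_{j,k})^2\le C\tau^2$ for all $j,k$. Also, (C2) and a net argument give $\|\hat\mu_k-E_kX\|\le C$ with probability $1-o(1)$.

On these events, Lemma A.3 gives $\|\Gamma_{j,k}\|\le C$ and $\|v_{j,k}\|\le C\tau$, and the Cauchy–Schwarz inequality gives $\|g_{j,k}\|\le C\tau$. By (5), $\mathrm{Var}\,U_k\le C/N=o(\tau^4)$. Part III is independent of $(\hat r,\hat t)$. We can thus fix $A=A(L,\epsilon)$ so that both selected nodes pass with probability $1-o(1)$.

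*Level.* Constants may now depend on $\alpha$. Take any null model and condition on Part I. Since $\Theta_1=\Theta_2$, the vector $v=(v_{j,1},v_{j,2})$ belongs to $V_j$. Let $C_1$ be a large constant. For large $p$, node $j$ passes with probability at most $\alpha/2$ in each of the following cases.

1. *$\|\Gamma_{j,k}\|>C_1$ for some $k$.* For a leading unit eigenvector $y$, the variable $(y\cdot\xi_{j,k})^2$ has mean $\|\Gamma_{j,k}\|$ and is at most $4p$. If $C_1\ge2A$, Chebyshev's inequality shows that (a) holds with probability at most $16p/(m_kC_1)$. This is at most $\alpha/2$ for large $C_1$.

2. *Case 1 fails, and $\|g_{j,k}\|^2>2A\tau^2$ for some $k$.* By (5), check (c) holds with probability at most $C/(N\tau^4)=C/\log p$.

3. *$ES_j(v)<\alpha\|v\|/(2A)$.* By Markov's inequality, (b) holds with probability at most $\alpha/2$.

Call $j$ *accurate* if none of these cases applies. Then $E_k|v_{j,k}\cdot\xi_{j,k}|\ge\alpha\|v\|/(4A)$ for some $k$. The function $\psi(y)=y^2/(1+y)$ is convex and increasing on $[0,\infty)$. Moreover, $y\{\tanh(a+y)-\tanh a\}\ge c\psi(|y|)$ for $|a|\le L$ and all real $y$. Jensen's inequality yields
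$$(2A)^{1/2}\tau\|v\|\ \ge\ v_{j,k}\cdot g_{j,k}\ \ge\ c\,\psi\{\alpha\|v\|/(4A)\}.$$
As $\tau\to0$, this forces $\|v\|\le C\tau$.

By (3) and (4), we can fix $A'$ so that, with probability $1-o(1)$, all pairs of accurate nodes satisfy $|\hat c_{rt,1}-\hat c_{rt,2}|\le A'\tau^2$. On that event, rejection requires the selected pair to contain an inaccurate node, and the first such node must pass on the independent Part III. So the level is at most $\alpha/2+o(1)$, uniformly over (1).

*Power.* For regular $P_1,P_2$, the bounds on Part I together with (3) and (4) give
$$M_{n,p}\ge|\Delta|_\infty/\cosh^2L-C\tau^2$$
with probability $1-o(1)$. This exceeds $A'\tau^2$ when $C_0$ is large, and both selected nodes pass with probability $1-o(1)$. □

*Proof of Theorem 2.2.* We may assume that $p$ is large. We use low-rank energies of number-partitioning type (see Koehler et al., 2022), and we weight the prior by partition functions, as in quiet planting (Krzakala and Zdeborová, 2009).

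*Step 1: switching an edge by a field.* List $s$ distinct pairs $(r_e,t_e)$ that include all changed pairs. Choose $S_1,\dots,S_s$ to avoid their endpoints. Then $q=p-s\ell m\ge N+\epsilon p/2$. Define
$$\vartheta(y)=\sum_{z\in\mathbb Z}e^{-\beta(z+y)^2},\qquad J(g)=\frac12\log\frac{\vartheta(g)}{\vartheta(g+1/2)}.$$
The function $\vartheta$ is even and has period one, so $J(1/4)=0$ and $J(1/2)=-J(0)$. Also $J(0)\to\infty$ as $\beta\to\infty$. Fix $\beta=\beta(L)$ with $J(0)\ge2L$. By continuity there are $g_{e,1}\in[0,1/2]$ with $J(g_{e,1})=\Delta_{r_et_e}$. Set $g_{e,2}=1/4$, and put
$$y_{e,k}(x)=\frac{\bar x_{r_e}+\bar x_{t_e}}2+g_{e,k},\qquad\kappa_{e,k}(z\mid x)=\frac{\exp[-\beta\{z+y_{e,k}(x)\}^2]}{\vartheta\{y_{e,k}(x)\}}.$$
Each $\kappa_{e,k}(\cdot\mid x)$ is a probability mass function on $\mathbb Z$ with second moment at most $C$. It depends on $x$ only through $x_T$. The number $(\bar x_{r_e}+\bar x_{t_e})/2$ is an integer when $x_{r_e}=x_{t_e}$, and equals $1/2$ otherwise. Hence
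$$\vartheta\{y_{e,k}(x)\}\propto\exp\{J(g_{e,k})x_{r_e}x_{t_e}\}.\tag{6}$$

For $\mathbf u=(u_1,\dots,u_s)$ with $u_e\in\mathbb Z^q$, define the laws
$$Q_{k,\mathbf u}(x)=\frac{P_k(x)}{Z_k(\mathbf u)}\prod_{e=1}^s\kappa_{e,k}(u_e\cdot\bar x_T+a_e\cdot\bar x\mid x),\qquad k=1,2,$$
where $0<Z_k(\mathbf u)\le1$ are normalizing constants.

This pair satisfies $H_0$. By (6), the denominators $\vartheta$ turn $\Theta_1$ into $\Theta_2$ when $k=1$, and are constant when $k=2$. The logarithm of each numerator is $-\beta$ times the square of an affine function of $x$, in which only the constant term depends on $k$. So both laws are Ising models, and their quadratic parts agree.

*Step 2: the mixture.* Let $u_1,\dots,u_s$ be independent copies of the discrete Gaussian $u$. Reweight their law in proportion to $Z_1(\mathbf u)^{n_1}Z_2(\mathbf u)^{n_2}$. Let $\mathbb Q$ be the resulting mixture of the null laws $Q_{1,\mathbf u}^{\otimes n_1}\otimes Q_{2,\mathbf u}^{\otimes n_2}$.

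Write $\kappa_{ei}=\kappa_{e,k}(\cdot\mid X^{(i)})$ when observation $i$ belongs to sample $k$. The normalizing constants cancel, so that
$$\frac{d\mathbb Q}{d\mathbb P}=\frac F{\mathbb EF},\qquad F=E_{\mathbf u}\prod_{i=1}^N\prod_{e=1}^s\kappa_{ei}\{(Bu_e)_i+a_e\cdot\bar X^{(i)}\},$$
where $E_{\mathbf u}$ refers to the unweighted law.

*Step 3: a lower bound on $F$.* Let $\mathcal E$ be the event in Lemma A.4, and put $z_e=(a_e\cdot\bar X^{(i)})_{i\le N}$. Then
$$F=\prod_e\sum_{z\in\mathbb Z^N}\Big\{\prod_i\kappa_{ei}(z_i)\Big\}\,\mathrm{pr}_u(Bu=z-z_e).$$
On $\mathcal E$, the mean of $\|U(z-z_e)\|^2$ under the product law in braces is at most $\exp(C\log^4p)=o(K^2)$. Lemma A.6(iii) and Jensen's inequality give
$$F\ge\{1-o(1)\}D_0^s\quad\text{on }\mathcal E.\tag{7}$$

*Step 4: an upper bound on $\mathbb EF$.* Condition on $B$. The observations remain independent, and the $\kappa_{ei}$ are fixed. Let $\nu_i,\nu_i'$ be given by Lemma A.7 for observation $i$, and put $\kappa_i=\bigotimes_e\kappa_{ei}$. For fixed $\mathbf u$, write $y=((Bu_e)_i)_{e\le s}$. The conditional mean of the $i$th factor in $F$ is
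$$\sum_{z\in\mathbb Z^s}\kappa_i(z)\nu_i(z-y)\le\sum_{z,z'\in\mathbb Z^s}\kappa_i(z)\nu_i'(z')\,\varphi^{\otimes s}(y+z'-z).$$
The weights $\kappa_i(z)\nu_i'(z')$ do not depend on $\mathbf u$, and their sum is at most $1+p^{-2}$. Multiply over $i$, take $E_{\mathbf u}$, and apply Lemma A.6(ii) to each $u_e$. For every value of $B$ we obtain
$$\mathbb E(F\mid B)\le(1+p^{-2})^ND_0^s.\tag{8}$$

*Step 5: conclusion.* Put $G=D^s/\mathbb ED^s$, so that $\mathbb EG^2\le e^{CN/p}$ by Lemma A.5. By (7), (8) and Lemma A.6(i), we have $F/\mathbb EF\ge\{1-o(1)\}G$ on $\mathcal E$. Thus
$$\delta':=\mathbb E(G-F/\mathbb EF)_+\le o(1)+\{\mathbb EG^2\,\mathbb P(\mathcal E^c)\}^{1/2}=o(1).$$

Every $\Psi\in\mathcal T_\alpha$ has mean at most $\alpha$ under $\mathbb Q$, so $\mathbb E(\Psi G)\le\alpha+\delta'$. The first bound in (2) follows from
$$\mathbb E\Psi\le\mathbb E(\Psi G)+(\mathbb EG^2-1)^{1/2}.$$
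For the second, the Cauchy–Schwarz inequality gives
$$(1-\alpha)^2-2\delta'\le[\mathbb E\{(1-\Psi)G\}]^2\le\mathbb E(1-\Psi)\,\mathbb EG^2.$$
This proves (2), with $\delta_p$ a uniform bound on $2\delta'$. □

*Proof of Theorem 2.3.* Constants here depend only on $\gamma$. Let $a=c_1(\log p/N)^{1/2}$, where $c_1$ is small and $10c_1^2<1-2\gamma$. In population $k$, give nodes 1 and 2 field zero, and give all other nodes field $\beta_k$, where $\beta_1=0$ and $\beta_2=1$. Put
$$\rho_k=\frac d4\log\Big\{1+\frac{\sinh^2(2a)}{\cosh^2\beta_k}\Big\}.$$
Let $P_k$ have these fields and the single coupling $\theta_{12}=\rho_k-\rho_2$. Then $\Theta_2=0$, and $\rho=\rho_1-\rho_2$ is of order $da^2\le c_1^2$.

For the null, draw $z\in\{0,\pm1\}^{\{3,\dots,p\}}$ uniformly among the vectors with $d/2$ entries of each sign. Use the same fields, and the common network
$$\theta_{12}=-\rho_2,\qquad\theta_{1j}=\theta_{2j}=az_j\quad(j\ge3).$$
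Its maximum degree is $d+1$, and $\|\Theta\|\le a(2d)^{1/2}+\rho_2\le1/4$ for small $c_1$.

The identity $\cosh(\beta+y)\cosh(\beta-y)=\cosh^2\beta+\sinh^2y$ shows that $(X_1,X_2)$ has the same law in null population $k$ as under $P_k$. Given $(X_1,X_2)$, the other spins are independent. Their means differ from $\tanh\beta_k$ only on the support of $z$, and there by at most $2a$.

Let $O$ be the size of the intersection of the supports of two independent copies of $z$. The inner product of the corresponding likelihood ratios in $L^2(P_k)$ is at most $(1+4a^2\cosh^2\beta_k)^O\le(1+10a^2)^O$. Since $O$ is hypergeometric, the null mixture $\mathbb Q$ satisfies
$$1+\chi^2(\mathbb Q\,\|\,\mathbb P)\le E\,p^{10c_1^2O}\le\exp\{d^2p^{10c_1^2}/(p-2)\}\to1.$$
Hence the total variation distance between $\mathbb Q$ and $\mathbb P$ tends to zero. □

### A.3 Multiple Testing

*Proof of Theorem 3.1.* Choose a node that meets no changed edge, and label it 0. If $X\sim P_{\Theta,h}$ and $X_0$ is an independent fair sign, then $(X_0,X_0X)$ follows the zero-field model with couplings $\theta_{rt}$ for $r,t\ge1$ and $\theta_{0j}=h_j$. The given pair arises in this way from a pair in $\mathcal R(L)$, with $L=L(w)$, that differs in at most $s$ edges.

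Apply the procedure to data transformed by this map. Let $\Psi$ be the fraction of $\mathcal D$ that avoids node 0, and let $\Psi'$ be the fraction that meets node 0. Set both to zero if $\mathcal D$ is empty.

Under any null model in (1), every discovery that avoids node 0 is false. So $\Psi$, read as a rejection probability, belongs to $\mathcal T_\alpha$, and (2) applies to it. Exact recovery of the changed edges implies $\Psi=1$, which proves (i).

Under the given pair, every discovery that meets node 0 is false, so $\mathbb E\Psi'\le\alpha$. When $N=o(p)$, it follows that
$$\mathrm{pr}(\mathcal D\ne\emptyset)=\mathbb E\Psi+\mathbb E\Psi'\le2\alpha+o(1),$$
which proves (ii). □
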